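# The Optimal Leak AUC of Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-party split learning, one party holds the features and the other holds the labels, and their training messages can reveal those labels. We ask how low the leak AUC can be over *all* interactive protocols, against an unbounded adversary that knows the data distribution and remembers the whole run. We answer this for logistic regression with $n$ examples and $d$ Gaussian features. Suppose that the feature holder sends $\ell$ bits per example, where $\log(n/d)\lesssim\ell\lesssim d$, that training must retain a fixed fraction $\alpha<1$ of the centralized statistical efficiency, and that the true logit is linear up to an error as large as the estimation error. Then the optimal leak AUC is

$$\tfrac12+\Theta_\alpha\big(\min\{1,\ d/\sqrt{n\ell}\}\big).$$

When $n\ell\ll d^2$, the optimum is $(1+\alpha)/2+o(1)$, so no defense improves on disclosing an $\alpha$ fraction of the labels. When $n\ell\gg d^2$, a new protocol, `Rotor`, brings the leak AUC to $1/2+o(1)$ for $\alpha$ arbitrarily close to one, with no computational assumption and no third party. Per-example perturbation cannot do this at any sample size. The leakage inequality behind `Rotor` holds for arbitrary networks, feature distributions and numbers of epochs.

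## 1 Introduction

Split learning lets two organizations train a model on vertically partitioned data [1]. A media platform, for instance, knows what its users viewed, while an advertiser knows which of them made a purchase. The platform (the *non-label party*) sends activations forward. The advertiser (the *label party*) sends one gradient per example back.

Li et al. [2] showed that these gradients reveal the labels almost perfectly. They measured the damage by the *leak AUC* and designed Marvell, which optimizes Gaussian gradient noise under a power constraint. Marvell and many of its successors give up accuracy in exchange for a lower leak AUC. Their analyses leave the underlying question open: **does accurate split learning have to leak the labels, and how much?** An answer has to cover correlated noise, arbitrary message formats and repeated passes over the data. It also has to cover an adversary that remembers earlier gradients, which Li et al. list as an open problem.

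We show that the answer depends on whether the total forward communication is below or above the *square* of the number of parameters. Our contributions are as follows.

1. We extend the leak AUC to whole protocols (Sections 3.1 and 3.2) and give one attack that applies to every accurate protocol (Section 3.3).
2. We introduce `Rotor`, which computes unbiased gradients from secretly rotated encodings of the labels. For any network, its leakage is controlled by the model's excess loss and the information in the aggregated updates (Section 4).
3. For Gaussian logistic regression we prove that the attack and the defense match up to constants, with no logarithmic gap. Below the threshold we also find the exact constant (Section 5).

## 2 Related Work

**Label leakage in split learning.** After the norm and direction attacks of [2], labels were also recovered by gradient matching [3] and from forward embeddings [4]. These attacks target particular training procedures. Our measure of leakage follows Wu et al. [5] and Busa-Fekete et al. [6] in giving the adversary the data distribution and discounting what the features already predict.

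**Protection and its limits.** Randomized response [7] and transcript-private gradient perturbation [8] give label differential privacy by randomizing each example separately. Homomorphic encryption [9] avoids this noise under computational assumptions. Information-theoretic limits are known for two-party differential privacy [10] and for estimating correlations with few bits [11]. Recently, Auddy, Cai and Chakraborty [12] obtained minimax rates for differentially private vertical linear regression, up to logarithmic factors, among sample-splitting protocols. These results do not determine the leak AUC, which can be small for protocols that are far from differentially private.

**Ideas we build on.** The closest precursor of `Rotor` is the *random key protocol* of Deng et al. [13]. It computes an inner product with a uniform $\pm1$ vector after masking each block by a secret sign. Zmushko et al. [14] use the linearity of backpropagation to recover a gradient as a secret combination of backward passes, and they assess leakage empirically. Secrecy of individual symbols under a short key is studied in [15]. Making a biased source uniform before encryption is homophonic coding [16], which also underlies honey encryption [17]. The new difficulty here is that the label distribution is unknown to the defender, is known to the attacker, and must be learned through the protected channel itself.

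Our attack uses the van Trees argument [18]. It also uses the principle, familiar from stochastic localization [19], that a weak Gaussian observation resolves the high-variance directions of a posterior.

## 3 Label Leakage in Split Learning

### 3.1 Two-party Protocols for Binary Classification

**Problem setup.** The examples $(x_i,y_i)$, $i\le n$, are i.i.d. with

$$x\sim\mathcal N(0,I_d),\qquad \Pr(y=1\mid x)=\eta(x)=\sigma(\theta^\top x+\zeta(x)),$$

where $\sigma$ is the sigmoid. Let $\mathcal P_\varepsilon$ be the class of such distributions with $\|\theta\|\le1$ and $\mathbb E\zeta(x)^2\le\varepsilon^2$. Thus $\mathcal P_0$ is the logistic model. Our main case is $\varepsilon^2=d/n$, where approximation error and estimation error have the same order. The non-label party holds $X\in\mathbb R^{n\times d}$ and the label party holds $Y\in\{0,1\}^n$.

**Model training.** A protocol is any finite exchange of messages, each computed from the sender's data, its random coins and the earlier messages. The transcript $\Pi$ includes all public coins. At the end, the non-label party outputs a predictor $\hat p:\mathbb R^d\to[0,1]$, which need not be logistic. The trained model is therefore known to the adversary.

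The label party's messages are unrestricted. The non-label party uses prefix-free binary codes, and the protocol has *budget* $\ell$ if this party sends at most $n\ell$ bits in expectation under every distribution in the class. Some restriction of this kind is needed, since otherwise it could hand over $X$. By the Gaussian rate-distortion bound, the label party's mean squared error per entry of $X$ is at least $4^{-(\ell+1)/d}$. This is close to the prior variance when $\ell\ll d$.

**Utility.** Write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli distributions. Information is measured in nats. A protocol is *$\alpha$-efficient*, for $0<\alpha\le1$, if its excess test loss satisfies

$$\mathbb E\,\mathrm{kl}(\eta(x),\hat p(x))\le\frac{d}{2\alpha n}\qquad\text{for every distribution in }\mathcal P_0 ,$$

where $x$ is a fresh example. Centralized maximum likelihood has asymptotic excess loss $d/(2n)$, so $\alpha n$ is an effective sample size.

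### 3.2 Threat Model and Privacy Quantification

**Adversary's objective and capability.** As in [2], the non-label party follows the protocol and tries to guess the labels. Its scoring function may use all of $X$ and $\Pi$, with unlimited computation.

**Side information.** The adversary knows the data distribution, including $\theta$ and $\zeta$. It is given no labels. The protocol knows only the class $\mathcal P_\varepsilon$.

**Privacy loss quantification.** Fix $X$ and $i$. Let $\Pi^{(1)}$ and $\Pi^{(0)}$ be independent transcripts drawn conditionally on $(X,y_i=1)$ and on $(X,y_i=0)$. Define

$$\mathrm{AUC}_i(X)=\sup_r\Big\{\Pr[r(\Pi^{(1)})>r(\Pi^{(0)})]+\tfrac12\Pr[r(\Pi^{(1)})=r(\Pi^{(0)})]\Big\},$$

$$\mathrm{Leak}(P)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{AUC}_i(X).$$

This is the worst-case leak AUC of [2] with two changes. The score sees the whole transcript, and the positive and negative cases have the same features. A value of $1/2$ means that training reveals nothing about any single label beyond what its features predict.

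We study

$$\mathrm{Leak}^*=\inf\ \sup_{P\in\mathcal P_\varepsilon}\mathrm{Leak}(P),$$

where the infimum is over all $\alpha$-efficient protocols with budget $\ell$.

### 3.3 An Attack on Every Protocol

The attack rests on two observations, both made precise in Appendix A.2.

- **Observation 1.** An accurate protocol must reveal much of the statistic $X^\top Y$. It can do so while hiding individual labels only if the remaining uncertainty about $Y$ is concentrated in directions along which $X$ has been described. Describing one direction costs about $d$ bits, so there are about $n\ell/d$ of them.
- **Observation 2.** These directions then have posterior variance of order $d/\ell$. A slightly better prior than the model's is enough to estimate them.

**Theorem 1.** *Let $2\le d\le n$, $0<\varepsilon\le1$ and $\Lambda\ge1$, and put*

$$\beta=\alpha-42\sqrt{\frac dn}-\frac1d-\frac{8\Lambda\ell}{d}-\frac1\Lambda .$$

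*Every $\alpha$-efficient protocol with budget $\ell$ satisfies*

$$\sup_{P\in\mathcal P_\varepsilon}\mathrm{Leak}(P)-\frac12\ \ge\ \max\Big\{\frac\beta2-\frac1{\Lambda\varepsilon^2},\ \ \frac\beta{14}\min\{1,\varepsilon\sqrt\Lambda\}\Big\}.$$

The bound does not depend on the number of rounds or epochs.

## 4 Label Leakage Protection Methods

### 4.1 A First Attempt: Secret Signs

Observation 1 also suggests a defense: keep little total uncertainty, but make every label depend on it. Suppose the label party multiplies all gradients in a block by one secret sign, as in [13]. The non-label party backpropagates and returns the block sum. The label party removes the signs, adds up the blocks and sends back one update.

Two things go wrong. First, labels are imbalanced and partly predictable, so a majority vote recovers the sign, as in the direction attack of [2]. Second, an exact update can reveal all the signs at once. We address the first problem with a different encoding, and the second by limiting the information in the update.

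### 4.2 Protection by Secret Rotation: `Rotor`

**Encoding.** Let $p_i\in(0,1)$ be the current model's prediction for example $i$. Split the examples into blocks of size at most $k$. The label party independently draws

$$U_i\sim\begin{cases}\mathrm{Unif}[0,p_i)&\text{if }y_i=1,\\ \mathrm{Unif}[p_i,1)&\text{if }y_i=0,\end{cases}$$

and one secret key $\phi_B\sim\mathrm{Unif}[0,1)$ for each block $B$. For $i\in B$ it sends

$$V_i=U_i+\phi_B\pmod 1 .$$

Each $V_i$ alone is uniform whatever the label. If the predictions equal the true probabilities, the whole vector $V$ is independent of any one label.

**Unbiased decoding.** Fix an integer $M\ge1$. Let $f_p=\mathbf 1_{[0,p)}-p$, viewed as a function on the circle, and let $f_{p,M}$ be its Fourier series truncated at frequency $M$. With $\mathsf e(t)=e^{2\pi\sqrt{-1}\,t}$, define $\psi_p$ and its coefficients $c_j(p)$ by

$$\psi_p(u)=\frac{p(1-p)}{\|f_{p,M}\|_2^2}\,f_{p,M}(u)=\sum_{j=1}^M2\,\mathrm{Re}\big[c_j(p)\,\mathsf e(ju)\big].$$

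**Lemma 1.** *For every $p\in(0,1)$ and $y\in\{0,1\}$, the encoding satisfies $\mathbb E[\psi_p(U)\mid y]=y-p$. Moreover,*

$$\|\psi_p\|_2^2\le\min\{\tfrac12,\ p(1-p)+\tfrac2M\}\qquad\text{and}\qquad\|\psi_p\|_\infty^2\le M .$$

The proof is in Appendix A.3. So $\psi_p(U)$ is an unbiased perturbation of the negative logit gradient, in the sense of [2]. When $y\sim\mathrm{Bernoulli}(p)$, its noise power is at most $2/M$.

This perturbed gradient is never sent. Let $\varphi_i$ be the gradient of the $i$-th logit with respect to the model parameters. The non-label party backpropagates $2M$ times and returns

$$S_{B,j}=\sum_{i\in B}c_j(p_i)\,\mathsf e(jV_i)\,\varphi_i,\qquad j=1,\dots,M .$$

The label party undoes the rotations:

$$\sum_B\sum_{j=1}^M2\,\mathrm{Re}\big[\mathsf e(-j\phi_B)S_{B,j}\big]=\sum_i\psi_{p_i}(U_i)\,\varphi_i .\tag{1}$$

It replies with this sum plus a little noise.

**Privacy guarantee.** The next bound makes no assumption about the network or the features. Its proof is in Appendix A.4.

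**Theorem 2.** *Fix the features and the predictions $p_i$. Let the labels be independent with $\Pr(y_i=1)=\eta_i\in[0,1]$. For any further observation $R$,*

$$\sum_iI(y_i;V,R)\ \le\ (k-1)\sum_i\mathrm{kl}(\eta_i,p_i)+k\,I(Y;R\mid V).$$

The first sum on the right is the model's excess loss, so a better model gives better privacy. We may take $R$ to be the entire rest of the transcript. In particular, $V$ can be reused for any number of epochs, which amounts to training on the unbiased soft labels $p_i+\psi_{p_i}(U_i)$. The last term then charges only for the information in the label party's later messages, including any that depend on a private head of the network. The proof also applies to multiclass labels, with one arc per class.

**The complete method.** `Rotor` processes the data in stages of doubling size. Each stage is encoded with the model learned in the earlier stages and ends with a single reply. Appendix A.5 gives the algorithm, and Appendix A.6 proves the following guarantee.

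**Theorem 3.** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. If $\sqrt{d/n}\le\varepsilon\le1/C$ and $C\log(1/\varepsilon)\le\ell\le d$, then `Rotor` is $\alpha$-efficient, has budget $\ell$, and satisfies*

$$\sup_{P\in\mathcal P_\varepsilon}\mathrm{Leak}(P)\le\frac12+C\varepsilon\sqrt{\frac d\ell}.$$

## 5 The Optimal Privacy-Utility Trade-off

Theorems 1 and 3 give our main result. The proofs for this section are in Appendix A.7.

**Theorem 4.** *Fix $\alpha\in(0,1)$.*

*(a) There are $c,C>0$, depending only on $\alpha$, such that whenever $\sqrt{d/n}\le\varepsilon\le1/C$ and $C\log(1/\varepsilon)\le\ell\le d/C$,*

$$c\min\Big\{1,\varepsilon\sqrt{\tfrac d\ell}\Big\}\ \le\ \mathrm{Leak}^*-\frac12\ \le\ C\min\Big\{1,\varepsilon\sqrt{\tfrac d\ell}\Big\}.$$

*(b) If $\varepsilon\le1$, $d\to\infty$, $n/d\to\infty$ and $\varepsilon^2d/\ell\to\infty$, then $\mathrm{Leak}^*\to(1+\alpha)/2$.*

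Taking $\varepsilon^2=d/n$ gives the rate $\min\{1,d/\sqrt{n\ell}\}$. The lower limit on $\ell$ in (a) is the cost of sending one logit per example.

**Comparison with other defenses.** Call a protocol *per-example* if each message of the label party is computed from the transcript, one label, and coins reserved for that example. This includes randomized response. It also includes independent gradient noise when the head and the noise parameters are public.

**Corollary 5.** *Suppose $d\to\infty$, $n/d\to\infty$ and $\ell/d\to0$. Consider $\alpha$-efficient protocols with budget $\ell$.*

*(a) Every per-example protocol has $\sup_{P\in\mathcal P_0}\mathrm{Leak}(P)\ge(1+\alpha)/2-o(1)$.*

*(b) If the transcript is $\varepsilon_0$-differentially private in the labels, then $\tanh(\varepsilon_0/2)\ge\alpha-o(1)$.*

For example, take $n=d^3$, $\ell=\sqrt d$ and $\alpha=0.98$. On the logistic model, every per-example defense has worst-case leak AUC at least $0.99-o(1)$. `Rotor` has leak AUC $1/2+O(d^{-3/4})$ at the same efficiency and budget.

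## 6 Conclusion

We determined the optimal leak AUC over all two-party protocols for nearly logistic data with Gaussian features. With far fewer than $d^2$ forward bits, accuracy must be paid for in disclosed labels. With far more, the trade-off disappears, although the forward messages may still be a vanishing fraction of the features.

**Open questions and future work.** Our bounds match when $\varepsilon^2\ge d/n$. For smaller $\varepsilon$, including the exact model, the upper bound $O(d/\sqrt{n\ell})$ still holds, but we have not proved a matching lower bound for general protocols. The matching bounds also use Gaussian features, although Lemma 1 and Theorem 2 do not.

Like the metric of [2], our guarantee is an average over examples and concerns one label at a time. `Rotor` protects its small early stages less well, and it reveals relations among the labels of a block, so one known label can expose that block. It is not differentially private, and we have not evaluated it experimentally. Protection against a party that deviates from the protocol remains open.

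## A Appendix

### A.1 Basic facts

**AUC and total variation.** Let $\tau_i(X)$ be the total variation distance between the laws of $\Pi^{(1)}$ and $\Pi^{(0)}$. Then

$$\tfrac12+\tfrac12\tau_i(X)\le\mathrm{AUC}_i(X)\le\tfrac12+\tau_i(X).\tag{2}$$

For the lower bound, take $r$ to be the indicator of a set attaining the total variation. For the upper bound, replace $\Pi^{(1)}$ by an independent copy of $\Pi^{(0)}$. This gives AUC $1/2$ and changes the expectation of a $[0,1]$-valued function by at most $\tau_i(X)$.

**Protocols.** Each message depends only on its sender's data and coins and on the past. Hence the conditional density of the transcript factorizes as $a(\Pi,X)\,b(\Pi,Y)$. Likewise, the non-label party's coins are independent of $Y$ given $(X,\Pi)$.

In the chain rule for $I(X;\Pi\mid Y)$, the label party's messages contribute zero. Every other message contributes at most its conditional entropy, which is at most its expected length. Therefore

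$$I(X;\Pi\mid Y)\le n\ell.\tag{3}$$

**The mean map.** Put

$$\Phi(\theta)=\mathbb E\log(1+e^{\theta^\top x}),\quad m(\theta)=\nabla\Phi(\theta)=\mathbb E[x\,\sigma(\theta^\top x)],\quad H(\theta)=\mathbb E[\sigma'(\theta^\top x)xx^\top].$$

We often use Bessel's inequality $\|\mathbb E[x\,g]\|^2\le\mathbb E|g|^2$, which holds for any scalar random variable $g$.

### A.2 Proof of Theorem 1

Steps 1 to 4 take place under the logistic model. Write $q_i=\sigma(\theta^\top x_i)$ and $\xi_i=y_i-q_i$, and set

$$v=\mathbb E\xi_i^2\le\tfrac14,\qquad\mu=\mathbb E[\xi\mid X,\Pi],\qquad\Sigma=\mathrm{Cov}(\xi\mid X,\Pi).$$

The score of the full data is $X^\top\xi$. The protocol does not depend on $\theta$, so the score of $(X,\Pi)$ is $X^\top\mu$.

**Step 1: accuracy forces a large score.** Let $\hat m=\mathbb E_x[x\hat p(x)]$. By the inequalities of Pinsker and Bessel,

$$\mathbb E\|\hat m-m(\theta)\|^2\le\frac d{4\alpha n}.$$

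Averaging over private coins only lowers this error, so we may take $\hat m$ to be a bounded function of $(X,\Pi)$.

Let $\omega^2=\sqrt{d/n}$ and $a=\omega/\sqrt d$. Draw the coordinates of $\theta$ independently from the density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. This prior $\nu$ has $\|\theta\|\le\omega\le1$ and

$$\mathbb E\|\nabla\log\nu\|^2=\pi^2d/a^2=\pi^2nd\,\omega^2 .$$

The likelihood is a finite sum of smooth functions of $\theta$, and $\nu$ vanishes on the boundary. Integration by parts gives

$$\mathbb E\big[(\hat m-m(\theta))^\top(X^\top\mu+\nabla\log\nu)\big]=\mathbb E\,\mathrm{tr}H(\theta).$$

Since $\sigma'(t)\ge1/4-t^2/16$, the right side is at least $d(1-\omega^2)/4$. The score has mean zero given $\theta$, so Cauchy–Schwarz yields

$$\mathbb E\|X^\top\mu\|^2+\pi^2nd\,\omega^2\ge\frac{\alpha nd}4(1-\omega^2)^2 .$$

As $2+4\pi^2<42$, some $\theta$ with $0<\|\theta\|\le1$ satisfies

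$$\mathbb E_\theta\|X^\top\mu\|^2\ge\frac{nd}4\Big(\alpha-42\sqrt{d/n}\Big).\tag{4}$$

Fix this $\theta$ for the rest of the proof.

**Step 2: the budget constrains the posterior covariance.** Split $X$ into its component $X_\parallel\in\mathbb R^n$ along $\theta$ and its orthogonal coordinates $Z\in\mathbb R^{n\times(d-1)}$. The matrix $Z$ is standard Gaussian and independent of $(X_\parallel,Y)$.

Let $\mathcal G=(X_\parallel,\Pi)$. By the factorization in A.1, $Z$ and $Y$ are independent given $\mathcal G$. Thus $\mu$ and $\Sigma$ are functions of $\mathcal G$. By independence and (3),

$$I(Z;\mathcal G)\le I(Z;\Pi\mid X_\parallel,Y)\le n\ell .$$

For a fixed $\Sigma\succeq0$ and a standard Gaussian $Z$,

$$\mathbb E\exp\Big(-\frac{\mathrm{tr}(Z^\top\Sigma Z)}{2\Lambda}\Big)=\det(I+\Sigma/\Lambda)^{-(d-1)/2}.$$

Apply the variational inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f$, with $Q$ the law of $Z$ given $\mathcal G$, $P$ its prior, and $f$ the exponent above. Averaging over $\mathcal G$ gives

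$$\mathbb E\,\mathrm{tr}(Z^\top\Sigma Z)\ge(d-1)\Lambda\,\mathbb E\log\det(I+\Sigma/\Lambda)-2\Lambda n\ell .$$

Define

$$A=\Sigma(\Lambda I+\Sigma)^{-1},\qquad r_i=\Lambda A_{ii}.$$

Then $0\le r_i\le\Sigma_{ii}\le1/4$, and so $\mathbb Er_i\le v$. Since $\log(1+t)\ge t/(1+t)$, we have $\Lambda\log\det(I+\Sigma/\Lambda)\ge\sum_ir_i$.

We also have

$$\mathbb E\|Z^\top\mu\|^2+\mathbb E\,\mathrm{tr}(Z^\top\Sigma Z)=\mathbb E\|Z^\top\xi\|^2=(d-1)nv$$

and $\mathbb E(X_\parallel^\top\mu)^2\le\mathbb E(X_\parallel^\top\xi)^2\le n/4$. Combining these facts,

$$\mathbb E\|X^\top\mu\|^2\le d\sum_i(v-\mathbb Er_i)+2\Lambda n\ell+\frac n4.\tag{5}$$

**Step 3: labels can be predicted from one another with small weights.** Direct calculation gives

$$(I-A)\Sigma(I-A)+\Lambda A^2=\Lambda A .$$

The $i$-th diagonal entry of this identity shows that

$$\mathbb E\big[((I-A)(\xi-\mu))_i^2\mid\mathcal G\big]\le r_i,\qquad\sum_jA_{ij}^2\le A_{ii}\le\frac1{4\Lambda}.\tag{6}$$

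Set

$$W_i=\mu_i+\sum_{j\ne i}A_{ij}(\xi_j-\mu_j).$$

Then $\xi_i-W_i=((I-A)(\xi-\mu))_i+A_{ii}(\xi_i-\mu_i)$. By the triangle inequality in $L^2$,

$$\mathbb E[(\xi_i-W_i)^2\mid\mathcal G]\le\Big(\sqrt{r_i}+\frac1{8\Lambda}\Big)^2\le r_i+\frac1{4\Lambda}.$$

Let $\Delta_i=v-\mathbb E(\xi_i-W_i)^2$. From (4) and (5),

$$\frac4n\sum_i\Delta_i\ge\beta.\tag{7}$$

**Step 4: the scoring functions.** Let $\gamma=\varepsilon^2/2$. For now, give the adversary the hints

$$w_j=\sqrt\gamma\,(y_j-\tfrac12)+g_j,$$

where the $g_j$ are independent standard Gaussians that play no part in the protocol. Step 5 removes the hints.

Substituting $\frac12+w_j/\sqrt\gamma$ for $y_j$ in $W_i$ gives a function of $(X,\Pi,w_{-i})$:

$$\widehat W_i=W_i+\gamma^{-1/2}\sum_{j\ne i}A_{ij}g_j .$$

Given $(X,Y,\Pi)$, the last term is a centered Gaussian. By (6), its variance $s_i^2$ is at most $s^2:=1/(4\Lambda\gamma)$.

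Let $\tau_i'(X)$ be the total variation distance between the laws of $(\Pi,w_{-i})$ given $(X,y_i=1)$ and given $(X,y_i=0)$. Suppose $T$ is a function of $(X,\Pi,w_{-i})$ whose range, for each $X$, lies in an interval of length $L$. Then

$$\mathbb E[\xi_iT\mid X]=q_i(1-q_i)\big(\mathbb E[T\mid X,y_i=1]-\mathbb E[T\mid X,y_i=0]\big)\le\frac L4\tau_i'(X).\tag{8}$$

Write $\bar\tau'=\frac1n\sum_i\mathbb E\tau_i'$. We use two choices of $T$.

First take $T=\mathbb E[\xi_i\mid X,\Pi,w_{-i}]$, for which $L=1$. Conditional expectation minimizes squared error, so

$$\mathbb E[\xi_iT]\ge v-\mathbb E(\xi_i-\widehat W_i)^2\ge\Delta_i-s^2 .$$

By (7) and (8),

$$\bar\tau'\ge\beta-4s^2=\beta-\frac2{\Lambda\varepsilon^2}.\tag{9}$$

Next let $\lambda=\min\{1,1/s\}$ and take $T=e^{-\lambda^2(s^2-s_i^2)/2}\sin(\lambda\widehat W_i)$, for which $L=2$. Integrating out the Gaussian term,

$$\mathbb E[\xi_iT]=e^{-\lambda^2s^2/2}\,\mathbb E[\xi_i\sin(\lambda W_i)].$$

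Because $|\sin t-t|\le t^2/2$, $|\xi_i|\le1$ and $\lambda\le1$,

$$\xi_i\sin(\lambda W_i)\ge\lambda\xi_iW_i-\tfrac\lambda2W_i^2=\tfrac\lambda2\big(\xi_i^2-(\xi_i-W_i)^2\big).$$

We may assume $\beta\ge0$, since the theorem is otherwise trivial. Then (7) and (8) give

$$\bar\tau'\ge\frac{e^{-1/2}\lambda\beta}4\ge\frac\beta7\min\{1,\varepsilon\sqrt\Lambda\}.\tag{10}$$

**Step 5: the hints are population-level information.** By Bayes' rule, the labels are independent given $(X,w)$, with probabilities $\sigma(\theta^\top x_j+\sqrt\gamma\,w_j)$. Given $X$, the vector $w_{-i}$ is independent of $y_i$. Hence $\tau_i'(X)$ is the average over $w$ of the distance $\tau_i(X)$ computed with these label probabilities. It remains to realize $\sqrt\gamma\,w_j$ as $\zeta(x_j)$.

Choose a unit vector $u\perp\theta$ and an integer $K$. Let $F$ be the standard normal distribution function, and split $KF(u^\top x)$ into its integer part $\kappa(x)$ and fractional part $t(x)$. Let $Q(z,\cdot)$ be the quantile function of $w_j$ given $\theta^\top x_j=z$. For $h=(h_0,\dots,h_{K-1})\in[0,1)^K$, define

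$$\zeta_h(x)=\sqrt\gamma\,Q\big(\theta^\top x,\ (t(x)+h_{\kappa(x)})\bmod1\big).$$

For each fixed $h$, the second argument is uniform and independent of $\theta^\top x$. Thus $\mathbb E\zeta_h^2=\gamma(1+\gamma/4)\le\varepsilon^2$, and $(\theta,\zeta_h)$ defines a member of $\mathcal P_\varepsilon$.

With probability at least $1-n^2/K$, the cells $\kappa(x_1),\dots,\kappa(x_n)$ are distinct. For such $X$ and uniformly random $h$, the vector $(\zeta_h(x_j))_j$ has the law of $\sqrt\gamma\,w$ given $X$. Some fixed $h$ therefore has

$$\frac1n\sum_i\mathbb E\tau_i\ge\bar\tau'-\frac{n^2}K .$$

Let $K\to\infty$ and apply (2), (9) and (10). ∎

**Remark (known labels).** Suppose instead that the model is exact and the adversary knows each label independently with probability $\gamma$. It can form $\widehat W_i$ by keeping the known terms of the sum in $W_i$ and dividing them by $\gamma$. The added error is conditionally centered with variance at most $s^2$, so the proof of (9) gives $\bar\tau'\ge\beta-1/(\Lambda\gamma)$. The attack thus also works once the number of known labels is a large multiple of $n\ell/d$.

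### A.3 Proof of Lemma 1

In this proof let $v=p(1-p)=\|f_p\|_2^2$ and

$$v_M=\|f_{p,M}\|_2^2=2\sum_{j=1}^M\frac{\sin^2(\pi jp)}{\pi^2j^2}.$$

By construction, $\int\psi_p=0$ and $\int\psi_pf_p=v$. So $\psi_p$ integrates to $v$ over $[0,p)$ and to $-v$ over $[p,1)$. Its averages on these arcs are $1-p$ and $-p$, which proves unbiasedness.

Next, $\|\psi_p\|_2^2=v^2/v_M$. Since $\sin(\pi p)\ge\pi v$, we have $v_M\ge2v^2$, and so $\|\psi_p\|_2^2\le1/2$. Cauchy–Schwarz over the $2M$ frequencies gives $\|\psi_p\|_\infty^2\le M$.

For the remaining bound, assume $p\le1/2$ by symmetry. The Fourier tail satisfies $v-v_M\le2/(\pi^2M)$.

- If $p\ge1/(2M)$, then $v\ge1/(4M)$, so $v_M\ge(1-8/\pi^2)v\ge v/6$. Hence $v^2/v_M-v\le6(v-v_M)\le2/M$.
- If $p<1/(2M)$, then $\sin(\pi jp)\ge2jp$ for $j\le M$. Hence $v_M\ge8Mp^2/\pi^2$ and $v^2/v_M\le\pi^2/(8M)\le2/M$. ∎

### A.4 Proof of Theorem 2

The density of $U_j$ is $\eta_j/p_j$ on $[0,p_j)$ and $(1-\eta_j)/(1-p_j)$ elsewhere. Its divergence from the uniform law is therefore $\mathrm{kl}(\eta_j,p_j)$, and a fixed rotation does not change this.

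Let $i\in B$. Given $U_i$, the variable $V_i$ is uniform. Given $(U_i,V_i)$, the key is determined, and the other $V_j$ in the block are fixed rotations of the independent variables $U_j$. Different blocks are independent, and $y_i$ is a function of $U_i$. Thus

$$I(y_i;V)\le I(U_i;V_B)\le\mathbb E\,\mathrm{KL}\big(P_{V_B\mid U_i}\,\|\,\mathrm{Unif}\big)=\sum_{j\in B\setminus\{i\}}\mathrm{kl}(\eta_j,p_j).$$

Summing over $i$ gives the first term of the theorem.

The blocks remain independent given $V$. If a set $J$ contains at most one index from each block, the labels $(y_i)_{i\in J}$ are therefore independent given $V$, and

$$\sum_{i\in J}I(y_i;R\mid V)\le I(Y_J;R\mid V)\le I(Y;R\mid V).$$

The indices can be partitioned into $k$ such sets. The chain rule $I(y_i;V,R)=I(y_i;V)+I(y_i;R\mid V)$ completes the proof. ∎

### A.5 `Rotor` algorithm description

On the ball $\|\theta\|\le2$, the eigenvalues of $H(\theta)$ are $\mathbb E\sigma'(\|\theta\|g)$ and $\mathbb E[g^2\sigma'(\|\theta\|g)]$, where $g\sim\mathcal N(0,1)$. They are bounded below by an absolute positive constant. Since $\sigma''$ is bounded, $H$ is also Lipschitz in operator norm, with an absolute constant.

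The map $m$ is radial and strictly increasing along rays, so it sends this ball bijectively onto a ball $\mathcal B$. Define

$$\vartheta(z)=m^{-1}(\mathrm{proj}_{\mathcal B}\,z).$$

By the lower bound on $H$, the map $\vartheta$ is Lipschitz with an absolute constant.

The parameters are $M$, $\varepsilon$ and a block size $1\le k\le d$. Set $N_0=0$ and $N_t=\min\{n,2^{t-1}d\}$. Stage $t$ consists of the next $n_t=N_t-N_{t-1}$ examples, split into $\lceil n_t/k\rceil$ blocks of size at most $k$. Start from $\hat\theta_0=0$, and in each stage do the following.

1. The non-label party rounds each $\hat\theta_{t-1}^\top x_i$ to the nearest multiple of $\varepsilon$ and sends it. Let $p^{(t)}(x)$ be the sigmoid of the rounded logit, and let $p_i=p^{(t)}(x_i)$.
2. The label party sends the encodings $V_i$.
3. The non-label party computes each $S_{B,j}$ with $\varphi_i=x_i$. It rounds the real and imaginary part of every coordinate to an adjacent multiple of $\sqrt k/M$, independently and without bias, and sends the results.
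4. The label party evaluates the left side of (1) on the rounded vectors. It adds $\mathcal N(0,(N_t/M)I_d)$ and sends the result $G_t$.
5. The non-label party sets

$$\hat m_t=\frac1{N_t}\sum_{s\le t}\Big(n_s\,\mathbb E_x[x\,p^{(s)}(x)]+G_s\Big),\qquad\hat\theta_t=\vartheta(\hat m_t).$$

The expectation in step 5 reduces to a one-dimensional Gaussian integral. The output is the logistic predictor of the last $\hat\theta_t$.

There are at most $\log_2(n/d)+2\le2n/k$ stages, and hence at most $3n/k$ blocks. By geometric growth, $\sum_tN_t\le3n$ and $\sum_{s\le t}\sqrt{N_s}\le5\sqrt{N_t}$.

### A.6 Proof of Theorem 3

Below, $C_0$ denotes absolute constants and $C_M$ denotes constants that depend only on $M$. Fix $P\in\mathcal P_\varepsilon$ and let $m^*=\mathbb E[xy]$. Bessel's inequality gives $\|m^*-m(\theta)\|\le\varepsilon/4$.

**Error of the iterates.** Define

$$D_t=G_t-n_t\big(m^*-\mathbb E_x[x\,p^{(t)}(x)]\big),\qquad\text{so that}\qquad N_t(\hat m_t-m^*)=\sum_{s\le t}D_s .$$

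Condition on the earlier stages. By (1) and Lemma 1, $D_t$ is a sum of three centered, mutually uncorrelated parts.

- The first is a centered sum of $n_t$ i.i.d. vectors $x_i\psi_{p_i}(U_i)$, each of norm at most $\sqrt M\|x_i\|$.
- The second is the sum of the blocks' rounding errors. Given the keys and the unrounded vectors, these are independent and centered. In each block, every coordinate has variance at most $k/M$ and magnitude at most $3\sqrt k$.
- The third is the Gaussian noise.

In particular, the $D_t$ are martingale differences. Independent centered vectors satisfy

$$\mathbb E\Big\|\sum z_i\Big\|^4\le\sum\mathbb E\|z_i\|^4+3\Big(\sum\mathbb E\|z_i\|^2\Big)^2 .$$

Applying this to each part, and using $k\le N_t$, gives

$$(\mathbb E\|D_t\|^4)^{1/4}\le C_M\sqrt{dN_t},\qquad(\mathbb E\|\hat m_t-m^*\|^4)^{1/4}\le C_M\sqrt{d/N_t}.\tag{11}$$

The second bound follows from the first by Minkowski's inequality.

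Let $\delta_t^2$ be the mean squared difference between the logits of $p^{(t)}(x)$ and $\eta(x)$. For $t\ge2$, the Lipschitz property of $\vartheta$, the bound (11) and $N_t\le2N_{t-1}$ give

$$\delta_t^2\le C_M\big(\varepsilon^2+d/N_t\big).\tag{12}$$

This also holds for $t=1$, because $N_1=d$ and $\|\theta\|\le1$. Since $d/n\le\varepsilon^2$, it follows that $\sum_tn_t\delta_t\le C_M\,n\varepsilon$.

**Efficiency.** Suppose $\zeta=0$, so that $m^*=m(\theta)$, and write $H=H(\theta)$. For $z\in\mathbb R^d$ let $h=\vartheta(m^*+z)-\theta$. The excess loss of $\theta+h$ satisfies

$$\Phi(\theta+h)-\Phi(\theta)-m(\theta)^\top h\le\tfrac12z^\top H^{-1}z+C_0\|z\|^3.\tag{13}$$

Indeed, if $m^*+z\notin\mathcal B$, then $\|z\|$ is bounded below and the left side is bounded above, both by absolute constants. Otherwise $\|h\|\le C_0\|z\|$, and Taylor's theorem gives $z=Hh+O(\|h\|^2)$ and a left side of $\frac12h^\top Hh+O(\|h\|^3)$.

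Changing the probability of $y=1$ from $p$ to $\eta$ changes $\mathbb E\psi_p(U)^2$ by at most $M|\eta-p|$. So Lemma 1 gives

$$\mathbb E[\psi_p(U)^2\mid x,p]\le\eta(1-\eta)+\frac2M+(M+1)|\eta-p| .$$

We have $\mathbb E[\eta(1-\eta)\,x^\top H^{-1}x]=d$. By Cauchy–Schwarz, an example of stage $t$ therefore satisfies

$$\mathbb E\big[\psi_{p_i}(U_i)^2\,x_i^\top H^{-1}x_i\big]\le d\,(1+C_0/M+C_M\delta_t).$$

Over the whole run, rounding and Gaussian noise each add variance at most $3n/M$ per coordinate. Hence

$$\sum_t\mathbb E[D_t^\top H^{-1}D_t]\le nd\,(1+C_0/M+C_M\varepsilon).$$

Apply (13) with $z=\frac1n\sum_tD_t$. The martingale differences are orthogonal, and (11) bounds the cubic term by $C_M(d/n)^{3/2}\le C_M\varepsilon d/n$. The expected excess loss is thus at most

$$\frac d{2n}\big(1+C_0/M+C_M\varepsilon\big).\tag{14}$$

**Budget.** Encode each transmitted integer $z$ by a prefix-free word of length $O(\log(2+|z|))$. Since $\|\hat\theta_t\|\le2$, Jensen's inequality bounds the expected cost of the logits by $C_0n\log(1/\varepsilon)$.

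Given the earlier stages and $\phi_B$, the summands of $S_{B,j}$ are i.i.d. of the form $x_ig_i$ with $|g_i|\le1$. Their mean has norm at most one by Bessel's inequality. So

$$\mathbb E\|S_{B,j}\|^2\le kd+k^2\le2kd .$$

With grid spacing $\sqrt k/M$, each block therefore costs at most $C_Md$ bits in expectation. The total is at most

$$C_0\,n\log(1/\varepsilon)+C_M\,nd/k.\tag{15}$$

**Leakage.** Return to a general $P\in\mathcal P_\varepsilon$, and let $Y^{(t)}$ be the labels of stage $t$. Given $X$, they are independent of the earlier transcript $\Pi_{<t}$. Later messages depend on them only through $G_t$. Hence, for $i$ in stage $t$,

$$I(y_i;\Pi\mid X)=I(y_i;V,\widetilde S,G_t\mid X,\Pi_{<t}),$$

where $V$ and $\widetilde S$ are that stage's encodings and rounded sums.

Given $(X,\Pi_{<t},V)$, the rounded sums are independent of the labels. To bound the information in the reply, compare it with a Gaussian of covariance $(N_t/M)I_d$ centered at $n_t(m^*-\mathbb E_x[x\,p^{(t)}(x)])$. This center is a function of $\Pi_{<t}$. The formula for the divergence between Gaussians and (11) give

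$$I(Y^{(t)};G_t\mid X,\Pi_{<t},V,\widetilde S)\le\frac M{2N_t}\,\mathbb E\|D_t\|^2\le C_Md .$$

Also $\mathrm{kl}(\sigma(a),\sigma(b))\le(a-b)^2/8$, since $\sigma'\le1/4$. Apply Theorem 2 conditionally on $(X,\Pi_{<t})$, with $R=(\widetilde S,G_t)$. Together with (12), it yields

$$\sum_{i\in\text{stage }t}I(y_i;\Pi\mid X)\le C_M\,k\,(d+n_t\varepsilon^2).\tag{16}$$

For fixed $X$, the total variation distance between the joint law of $(y_i,\Pi)$ and the product of its marginals is $2\eta(x_i)(1-\eta(x_i))\,\tau_i(X)$. The event $|\zeta(x_i)|>1$ has probability at most $\varepsilon^2$. Outside this event,

$$\frac1{\eta(x_i)(1-\eta(x_i))}\le4e^{1+|\theta^\top x_i|},$$

and the right side has a bounded second moment. Pinsker's inequality and Cauchy–Schwarz now give

$$\mathbb E\tau_i\le\varepsilon^2+C_0\sqrt{I(y_i;\Pi\mid X)}.$$

Apply Cauchy–Schwarz within each stage and use (2) and (16):

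$$\mathrm{Leak}(P)-\frac12\le\varepsilon^2+\frac{C_M\sqrt k}n\sum_t\big(\sqrt{dn_t}+n_t\varepsilon\big)\le C_M\,\varepsilon\sqrt k.\tag{17}$$

**Choice of parameters.** Choose $M$ so that $1+C_0/M<1/\alpha$ in (14). Then take $k=\lceil C_1d/\ell\rceil$, with $C_1$ large enough that the second term of (15) is at most $n\ell/2$. Finally, take the constant $C$ of the theorem large enough that $k\le d$, that (14) is at most $d/(2\alpha n)$, and that the first term of (15) is at most $n\ell/2$. Since $\ell\le d$, we have $k\le(C_1+1)d/\ell$. So (17) gives the stated leakage, after enlarging $C$ if necessary. ∎

### A.7 Proofs of Theorem 4 and Corollary 5

**Theorem 4(a).** The upper bound follows from Theorem 3 and $\mathrm{Leak}\le1$. For the lower bound, apply Theorem 1 with $\Lambda=\alpha d/(32\ell)$. When $C$ is large, the hypotheses give $\Lambda\ge1$ and $\beta\ge\alpha/2$. The second term of the maximum is then the required bound.

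**Theorem 4(b).** Apply Theorem 1 with $\Lambda=\varepsilon^{-1}\sqrt{d/\ell}$. Then $\Lambda\ell/d\to0$ and $\Lambda\ge\Lambda\varepsilon^2\to\infty$, so the first term of the maximum tends to $\alpha/2$.

For the upper bound, fix $\alpha'\in(\alpha,1)$. The label party discloses the first $\lceil\alpha'n\rceil$ labels, and nothing else is sent. The non-label party runs both sides of `Rotor` on these examples by itself, with efficiency $\alpha/\alpha'$. Theorem 3 permits this for large $d$ and $n/d$, using a small constant in place of $\varepsilon$ and $d$ in place of $\ell$. The resulting protocol is $\alpha$-efficient and has leak AUC $(1+\alpha')/2+o(1)$. Let $\alpha'\downarrow\alpha$. ∎

**Corollary 5.** Take $\Lambda=\sqrt{d/\ell}$, so that $\beta=\alpha-o(1)$.

For (a), the factor $b(\Pi,Y)$ of a per-example protocol is a product over examples. So $\Sigma$ and $A$ are diagonal in Appendix A.2, and $W_i=\mu_i$. Apply (8) without hints to $T=\mu_i$. This gives $\mathbb E\tau_i\ge4\,\mathbb E\mu_i^2=4\Delta_i$ under the logistic model. The claim follows from (7) and (2).

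For (b), differential privacy bounds the likelihood ratio of $\Pi^{(1)}$ and $\Pi^{(0)}$ by $e^{\varepsilon_0}$ in both directions, under every distribution in $\mathcal P_1$. Hence $\tau_i\le\tanh(\varepsilon_0/2)$. On the other hand, (9) and Step 5 with $\varepsilon=1$ give a distribution with $\frac1n\sum_i\mathbb E\tau_i\ge\alpha-o(1)$. ∎
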